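# NOISE TAILS DETERMINE THE DISTORTION OF UNCLIPPED RLHF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from human feedback (RLHF) fits one reward to pooled comparisons and maximizes it within a Kullback–Leibler (KL) ball. Anonymous (2027) proves that, with population comparisons and no distribution mismatch, the distortion of RLHF is linear in the temperature $\beta$ even when the reward is not clipped. That theorem assumes logistic noise both for the users and in the fitted model. We determine how far it extends. In the same setting, let users compare through a symmetric unimodal link $F$ with no deterministic comparisons, and fit the reward by maximum likelihood under a link $G$ with a positive, even, log-concave density. At every positive finite KL budget, the worst-case distortion equals, up to an absolute constant factor,

$$K=\frac{G'(0)}{F(1)-1/2}\,\sup_{0<v\le1}\frac{G^{-1}(F(v))}{v}.$$

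Every correctly specified model in this class therefore attains the optimal order. A Bradley–Terry reward fitted to users with Gaussian noise does not: its distortion is $\beta^2/4+\frac12\log\beta+O(1)$. Changing logistic choice probabilities by less than $e^{-\beta}$ can make the distortion arbitrarily large. A one-sided clip restores the optimal order for every pair of links in our class.

## 1 INTRODUCTION

RLHF turns pairwise comparisons into a scalar reward and moves a reference policy toward high-reward outputs, subject to a KL budget (Christiano et al., 2017; Ouyang et al., 2022). When users disagree, this policy can fall short of the best average utility available within the budget. Gölz et al. (2025) measure the shortfall by the ratio of the two utilities, called distortion.

Three results describe this ratio for Bradley–Terry users with temperature $\beta$. Gölz et al. (2025) show that order $\beta$ is unavoidable with one comparison per user, and that RLHF can be exponentially worse. Oko et al. (2026) obtain order $\beta$ when comparisons are drawn from the KL reference and the reward is clipped. Anonymous (2027) removes the clipping and comes within a factor $2.526$ of the algorithm-independent lower bound.

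These results use the logistic function twice, as a description of the users and as the learner's model. The learner chooses only the second. Gaussian noise is an equally classical description of users (Thurstone, 1927), and after rescaling the two models differ mainly in their tails. A clipped reward is insensitive to these tails. An unclipped reward converts them into large reward gaps, and the gaps decide where the KL budget goes.

We ask for which pairs of noise models unclipped RLHF keeps its guarantee. The existing proof uses two special properties of the logistic fit: it preserves average win probabilities, and its odds factor over alternatives. General links have neither property. We work instead with the likelihood equations summed over sets of high-reward alternatives.

### 1.1 Our Contributions

All results concern population comparisons without distribution mismatch, under the link assumptions of Section 2. The optimal order is given by a quantity $\kappa$ that depends only on the users' link.

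- **A characterization for every pair of links.** At every positive finite budget, the worst-case distortion lies between $K$ and an absolute constant times $K$ (Theorem 1). A correctly specified fit has $K=\kappa$. For a fixed full-support noise shape, distortion is linear in $\beta$ exactly when the users' tails are at least as heavy as the fitted tails, up to scale (Corollary 9).
- **Sharp failure of the Bradley–Terry fit.** For Gaussian users and large $\beta$, we determine the distortion, which is quadratic, to within an additive $3.2$ (Theorem 8). The lower bound has three alternatives, and the fitted reward ranks them correctly. Distortion is also unbounded over links within $e^{-\beta}$ of the logistic link.
- **A role for clipping.** A one-sided clip has distortion at most $19\kappa$ for every pair of links and every budget (Proposition 6). The worst-case cost of omitting it is thus a factor of order $K/\kappa$.

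### 1.2 Related Work

**Distortion of alignment.** The closest work is Anonymous (2027), whose setting we adopt. Our lower bound starts from its three-alternative instance, which builds on the minority construction of Gölz et al. (2025). We give the two rare alternatives different KL prices, so the loss no longer requires a ranking error. The upper bound in Theorem 1 is proved by a different method, whereas the sharper constants in Theorem 8 use two lemmas of that paper. Clipping was brought into distortion analysis by Oko et al. (2026), whose results we quote as reported by Anonymous (2027). Alipour & Goyal (2026) bound the distortion of Borda by $2\kappa$, and Brodkey et al. (2026) give groupwise guarantees. All of these utility guarantees assume logistic pairwise comparisons.

**Unbounded rewards under a KL constraint.** Gheshlaghi Azar et al. (2024) observe that nearly deterministic preferences produce large log odds, which can overwhelm a KL penalty. Kwa et al. (2024) show that heavy-tailed reward errors allow high reward at small KL cost with no gain in utility. The idea that rare, overrated outputs absorb the budget comes from these works. Here the error arises from an exact likelihood fit, and we determine its cost from above and below.

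**General links.** Likelihood estimation with log-concave links has been studied statistically (Shah et al., 2016) and axiomatically (Noothigattu et al., 2020). Pukdee et al. (2026) describe what a Bradley–Terry fit recovers under misspecification. Comparing tails through $G^{-1}\circ F$ goes back to van Zwet (1964). We know of no earlier characterization of KL-constrained distortion for general links.

## 2 Population Model and Main Result

Let $\mathcal X$ be a finite set of alternatives. A user is a vector $u\in[0,1]^{\mathcal X}$ drawn from a distribution $\mathcal D$, and $f_x=\mathbb E u_x$. A full-support distribution $\mu$ serves as both the comparison distribution and the KL reference. We assume $\mathbb E_\mu f>0$.

**Comparison data.** A *user link* is a function $F=\frac12+h$ on $[-1,1]$, where $h$ is odd, is concave and nondecreasing on $[0,1]$, and satisfies $h'(0)<\infty$ and $0<h(1)<\frac12$. This covers every bounded, symmetric, unimodal noise density on utility differences for which no comparison is deterministic. The pooled probability that $x$ beats $y$ is

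$$p_{xy}=\mathbb E_{u\sim\mathcal D}F(u_x-u_y).$$

Bradley–Terry users have $F(v)=\sigma(\beta v)$, with $\sigma$ the logistic function. Thurstone users have $F(v)=\Phi(\beta v)$, with $\Phi$ the standard normal distribution function.

**Reward fitting.** A *fitted link* $G$ is a distribution function with a positive, even, log-concave density on $\mathbb R$. Examples are the logistic, Gaussian and Laplace links. The reward $r$ maximizes

$$\sum_{x,y}\mu_x\mu_y\,p_{xy}\log G(r_x-r_y). \tag{1}$$

A finite maximizer exists because every $p_{xy}$ lies in $(0,1)$.

**Policy optimization.** The reward policy $q$ is any maximizer of $\mathbb E_\pi r$ subject to $\mathrm{KL}(\pi\|\mu)\le\tau$. We use its standard form (Anonymous, 2027, Appendix A). If $\tau<-\log\mu(\arg\max r)$, then $q_x\propto\mu_xe^{\lambda r_x}$ for some $\lambda\ge0$. Otherwise $q$ is supported on $\arg\max r$.

**Distortion.** Let $V$ be the largest value of $\mathbb E_\pi f$ in the same ball. We write $D^\star(F,G,\tau)$ for the supremum of $V/\mathbb E_qf$ over $\mathcal X$, $\mu$, $\mathcal D$ and $q$. Define

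$$\kappa=\frac{h'(0)}{h(1)},\qquad B=\sup_{0<v\le1}\frac{G^{-1}(F(v))}{v},\qquad K=\frac{G'(0)\,B}{h(1)}. \tag{2}$$

**Theorem 1** (Distortion for every pair of links). *There is an absolute constant $C$ such that, for every user link $F$, every fitted link $G$, and every $0<\tau<\infty$,*

$$K\le D^\star(F,G,\tau)\le CK.$$

The proof gives $C=2\cdot10^9$, which we have not tried to optimize. For the logistic fit, Theorem 8 gives $C=2.526$.

For Bradley–Terry users, $\kappa=\beta/[2\tanh(\beta/2)]$ is the known algorithm-independent lower bound. The known construction extends to every user link: no method that sees only the pooled probabilities has worst-case distortion below $\kappa$ (Appendix E). Letting $v\downarrow0$ in (2) gives $K\ge\kappa$, with equality when $F(v)=G(\beta v)$. The ratio $K/\kappa$ measures how much the fitted model stretches large utility gaps relative to small ones.

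**Proof overview.** Utility is at most a baseline plus a multiple of the reward. It therefore suffices to show that the reward collected by $q$ is at most a constant times $B\,\mathbb E_qf$. The policy $q$ is a mixture of restrictions of $\mu$ to sets of high-reward alternatives. Section 3 controls small and large rewards on each such set, and Section 4 combines the two bounds. Section 5 gives the matching construction.

## 3 A Comparison over Upper Sets

Rescaling the argument of $G$ changes neither $q$ nor $K$, and shifting $r$ does not change $q$. In Sections 3 and 4 we normalize so that

$$G'(0)=\tfrac12,\qquad \min_x r_x=0.$$

A nonempty set $U$ is an *upper set* if $r_x\ge r_y$ whenever $x\in U$ and $y\notin U$. Ties may be split. We write $\mathbb E_U$ and $\Pr_U$ for a draw $x\sim\mu(\cdot\mid U)$ together with an independent user.

Every reward policy is a mixture of distributions $\mu(\cdot\mid U)$ over upper sets. For a tilt, this holds because $q_x/\mu_x$ is nondecreasing in $r_x$. For a policy supported on $\arg\max r$, it holds because each single maximizer is an upper set.

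### 3.1 Balance Equations and Small Rewards

Put $g=G-\frac12$, $\bar G=1-G$, and $w=G'/G$. The function $g$ is concave on $[0,\infty)$, and $w$ is positive and nonincreasing with $w(0)=1$. Moreover (Appendix A),

$$\tfrac12(1-e^{-d})\le g(d)\le\tfrac12\min\{d,1\}\qquad(d\ge0), \tag{3}$$

$$w(d)\le2e^{1+a-d}\,\bar G(a)\qquad(0\le a\le d-1). \tag{4}$$

Let $m_{xy}=p_{xy}-\frac12$ and $A(d)=w(d)+w(-d)$. Since $w(-d)/A(d)=G(d)$, we can write

$$\psi(m,d):=(\tfrac12+m)\,w(d)-(\tfrac12-m)\,w(-d)=A(d)\,[m-g(d)]. \tag{5}$$

This function is nonincreasing in $d$ and satisfies $\psi(-m,-d)=-\psi(m,d)$. Stationarity of (1) gives

$$\sum_y\mu_y\,\psi(m_{xy},r_x-r_y)=0\qquad\text{for every }x. \tag{6}$$

When we sum (6) over $x\in U$ with weights $\mu_x$, pairs inside $U$ cancel. What remains is the balance equation

$$\sum_{x\in U,\,y\notin U}\mu_x\mu_y\,\psi(m_{xy},r_x-r_y)=0. \tag{7}$$

Define $H_x=\mathbb E\,h(u_x)$, the baseline $P=\mathbb E_\mu H$, and the win score $s_x=\sum_y\mu_ym_{xy}$. Concavity of $h$ and the inequality $\kappa\le K$ give

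$$h(1)f_x\le H_x\le h'(0)f_x\le\tfrac12Bf_x. \tag{8}$$

**Lemma 2** (Small rewards). *Every alternative satisfies $H_x\le2P+s_x\le2P+g(r_x)$. Every upper set satisfies*

$$\mathbb E_Us\ge0,\qquad P\le2\,\mathbb E_UH,\qquad \mathbb E_U\,g(r)\le9\,\mathbb E_UH.$$

The proof is in Appendix A. Because $g$ is bounded, the lemma controls only a truncated reward.

### 3.2 Large Rewards Require Large Utilities

Write $\tilde u=Bu$ for utility in reward units. By the definition of $B$, each user satisfies

$$F(u_y-u_x)\ge\bar G(a)\qquad\text{whenever } a\ge0\text{ and }\tilde u_x-\tilde u_y\le a. \tag{9}$$

Thus a small utility gap forces frequent upsets, in which the lower-reward alternative wins. The balance equation limits these upsets. Since $w(-d)\ge1$ for $d\ge0$, every upper set satisfies

$$\sum_{x\in U,\,y\notin U}\mu_x\mu_y\,p_{yx}\le\sum_{x\in U,\,y\notin U}\mu_x\mu_y\,p_{xy}\,w(r_x-r_y). \tag{10}$$

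Let $U_t=\{x:r_x>t\}$ and $T_0=2\cdot10^7$.

**Lemma 3** (One level with high utility). *If $v\ge1$ and $10^7v<\max_xr_x$, then some $t\in[0,10^7v]$ satisfies $\Pr_{U_t}(\tilde u_x\le v)<1/40$.*

**Lemma 4** (Every high upper set). *If $U$ is an upper set and $T=\min_{x\in U}r_x\ge T_0$, then $\Pr_U\big(\tilde u_x>T/(2T_0)\big)\ge1/40$.*

**Proof idea.** A large reward can be built from many small gaps, and different users can reverse different gaps. We therefore cannot add up utility differences along a chain of alternatives. Instead we match each reward level with the corresponding quantile of each user's utilities. These quantiles increase with the level, whatever the user's ranking. Where they increase slowly, (9) produces more upsets than (10) allows, unless reference mass concentrates near that level. Mass cannot concentrate near most levels, so the quantiles must grow (Appendix B). Lemma 4 follows because a higher upper set must win often against the high-utility set from Lemma 3 (Appendix C).

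## 4 From Rewards to Utility

**Lemma 5** (Reward-to-utility comparison). *Every upper set satisfies $\mathbb E_Ur\le90\,T_0B\,\mathbb E_Uf$.*

*Proof.* We have $g(T_0)>0.45$ by (3), so concavity gives $\min\{r_x,T_0\}\le T_0\,g(r_x)/0.45$. Lemma 2 and (8) then yield

$$\mathbb E_U\min\{r,T_0\}\le20\,T_0\,\mathbb E_UH\le10\,T_0B\,\mathbb E_Uf.$$

For $t\ge T_0$, the set $U\cap U_t$ is empty or is an upper set whose rewards exceed $t$. Lemma 4 gives

$$\Pr\nolimits_U(r_x>t)\le40\Pr\nolimits_U\big(\tilde u_x>t/(2T_0)\big).$$

Integrating over $t\ge T_0$ shows $\mathbb E_U(r-T_0)^+\le80\,T_0B\,\mathbb E_Uf$. Add the two bounds. □

*Proof of the upper bound in Theorem 1.* The upper-set inequalities of Lemmas 2 and 5 pass to mixtures, so they hold under $q$. In particular $0<P\le B\,\mathbb E_qf$. By (3), (8) and Lemma 2, we have $h(1)f_x\le2P+r_x/2$ for every $x$. Average this under a utility-optimal policy, and use that $q$ maximizes reward in the same ball:

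$$h(1)V\le2P+\tfrac12\mathbb E_qr\le(2+45T_0)\,B\,\mathbb E_qf.$$

Since $K=B/(2h(1))$, the distortion is at most $(4+90T_0)K\le2\cdot10^9K$. □

**Removing the dependence on tails.** The factor $B$ is needed only to control large rewards. It disappears if they are clipped, or if the policy depends only on the ranking.

**Proposition 6.** *Let $F$ be any user link and $G$ any fitted link.*

*(a) Clip the reward from above at $\min_yr_y+1/(2G'(0))$. Among the maximizers of the clipped reward in the KL ball, take the one closest to $\mu$ in KL divergence. Its distortion is at most $19\kappa$ for every $\tau\in[0,\infty]$.*

*(b) Without clipping, $D^\star(F,G,\infty)\le2\kappa$.*

The clip requires no knowledge of $F$. Part (b) extends the Borda bound of Alipour & Goyal (2026) to general links. Both parts are proved in Appendix D.

## 5 A Lower Bound with Three Alternatives

Fix $0<p<1$, $0<d\le1$ and $\delta>0$. On alternatives $(b,x,y)$, a fraction $p$ of users has utilities $(0,1,d)$ and the rest have $(0,0,d)$. Define

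$$\rho_x=G^{-1}\big(\tfrac12+p\,h(1)\big),\qquad \rho_y=G^{-1}(F(d)).$$

For large $L$, set

$$\mu_x=e^{-L(1+\delta)\rho_x},\qquad \mu_y=e^{-L\rho_y},\qquad \mu_b=1-\mu_x-\mu_y. \tag{11}$$

**Proposition 7.** *For every $0<\tau<\infty$, these instances satisfy*

$$\liminf_{L\to\infty}\frac{V}{\mathbb E_qf}\ge\frac1{1+\delta}\cdot\frac p{\rho_x}\cdot\frac{\rho_y}d.$$

**Mechanism.** Moving a unit of probability to a rare alternative $i$ costs about $\log(1/\mu_i)$ of the budget. The fitted rewards approach $\rho_x$ and $\rho_y$, so the prices in (11) give $y$ slightly more reward per unit cost. RLHF spends essentially its whole budget on $y$, even when $x$ offers far more utility per unit cost. Appendix E gives the proof.

As $p\downarrow0$, we have $p/\rho_x\to G'(0)/h(1)$. Letting $\delta\downarrow0$ and taking the supremum over $d$ gives $D^\star\ge K$, which completes Theorem 1.

When $d=1$, every user has $u_b\le u_x\le u_y$, and for large $L$ the reward orders the alternatives exactly as mean utility does. The loss then comes entirely from reward gaps. This choice gives the lower bound for Gaussian users below.

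## 6 Consequences for Common Noise Models

### 6.1 The Bradley–Terry Fit

**Theorem 8.** *Let $G=\sigma$ and $0<\tau<\infty$.*

*(a) Every user link satisfies $K\le D^\star\le\min\{2.526K,\;K+3.2\kappa\}$.*

*(b) There is an absolute $\beta_0$ such that Thurstone users with $\beta\ge\beta_0$ satisfy*

$$0\le D^\star-\frac{\operatorname{logit}\Phi(\beta)}{4\Phi(\beta)-2}\le3.2.$$

*Hence $D^\star=\beta^2/4+\frac12\log\beta+O(1)$, whereas $\kappa\sim\sqrt{2/\pi}\,\beta$.*

*(c) For every $\beta>0$, $D^\star$ is unbounded over the user links that are uniformly within $e^{-\beta}$ of $v\mapsto\sigma(\beta v)$ and have the same value of $\kappa$.*

The proof is in Appendix F. By part (a), three alternatives are asymptotically worst-case, including the leading constant, whenever $K/\kappa\to\infty$.

### 6.2 When Distortion Stays Linear

**Corollary 9.** *Let $F_0$ be a distribution function with a bounded, positive, even, unimodal density, and let $F(v)=F_0(\beta v)$. Fix a fitted link $G$ and $0<\tau<\infty$. Then $D^\star=O(\beta)$ as $\beta\to\infty$ if and only if there is $c>0$ with*

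$$1-F_0(t)\ge1-G(ct)\qquad\text{for all }t\ge0.$$

*Proof.* Substituting $t=\beta v$ in (2) gives

$$K=\frac{G'(0)\,\beta}{F_0(\beta)-1/2}\,\sup_{0<t\le\beta}\frac{G^{-1}(F_0(t))}t. \tag{12}$$

The stated condition says that this supremum stays bounded. Apply Theorem 1. □

If $-\log(1-F_0(t))$ and $-\log(1-G(t))$ grow like $t^a$ and $t^b$, then (12) gives distortion $\Theta(\beta^{\max\{1,a/b\}})$. Table 1 lists examples.

Table 1: Worst-case distortion at a positive finite budget as $\beta\to\infty$.

| User noise | Logistic fit | Gaussian fit | Either fit, clipped |
|---|---|---|---|
| Logistic | $\Theta(\beta)$ (Anonymous, 2027) | $\Theta(\beta)$ | $\Theta(\beta)$ |
| Gaussian | $\Theta(\beta^2)$ | $\Theta(\beta)$ | $\Theta(\beta)$ |
| Density $\propto e^{-t^4}$ | $\Theta(\beta^4)$ | $\Theta(\beta^2)$ | $\Theta(\beta)$ |

**No fitted link suits all users.** Take $F(v)=(1+\gamma v)/2$ with $0<\gamma<1$. Here $\kappa=1$, and the comparisons reveal all differences in mean utility. Yet $K\ge2G'(0)\,G^{-1}((1+\gamma)/2)$, which diverges as $\gamma\uparrow1$ for every fitted link $G$.

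## 7 Conclusion

Without distribution mismatch, the distortion of unclipped population RLHF at a positive finite budget is determined, up to a constant, by the quantity $K$. The linear guarantee extends to all correctly specified links in our log-concave class and to users with heavier tails than the fitted model. It fails for lighter tails, and clipping repairs the failure. These are worst-case statements, and the lower bounds use very rare alternatives. We report no experiments. A small constant for non-logistic fits remains open.

## A Properties of the Fitted Link and Proof of Lemma 2

Appendices A–D use the normalization of Section 3.

**The fitted link.** An even log-concave density is nonincreasing on $[0,\infty)$. Hence $g$ is concave and $\bar G$ is convex there, and the upper bound in (3) follows. A log-concave density has a log-concave distribution function (Bagnoli & Bergstrom, 2005), so $w$ is nonincreasing. For $d\ge0$ we have $(\log\bar G)'(d)=-w(-d)\le-1$. Therefore

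$$\bar G(d)\le e^{a-d}\,\bar G(a)\qquad(0\le a\le d).$$

Taking $a=0$ gives the lower bound in (3). For $d\ge1$,

$$w(d)\le\int_{d-1}^\infty w=-\log G(d-1)\le\frac{\bar G(d-1)}{G(d-1)}\le2\bar G(d-1).$$

The last two displays give (4).

**Margins.** Let $a,b\in[0,1]$. Monotonicity gives $h(a-b)\le h(a)$. We also have

$$h(a-b)+h(b)\le\min\{2h(a),\,h'(0)a\}.$$

For $a\ge b$, this follows from monotonicity and the tangent bound at zero. For $a<b$, subadditivity gives $h(b)-h(b-a)\le h(a)$. Averaging over users yields

$$m_{xy}\le H_x,\qquad m_{xy}\le2H_x-H_y,\qquad m_{xy}+H_y\le h'(0)f_x. \tag{13}$$

Exchanging $x$ and $y$ in the first two bounds gives $m_{xy}\ge-H_y$ and $m_{xy}\ge H_x-2H_y$.

*Proof of Lemma 2.* Averaging $m_{xy}\ge H_x-2H_y$ over $y\sim\mu$ gives $H_x\le2P+s_x$. Since $r_y\ge0$ and $\psi$ is nonincreasing in its second argument, (6) gives

$$0\ge\sum_y\mu_y\,\psi(m_{xy},r_x)=A(r_x)\,[s_x-g(r_x)].$$

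Thus $s_x\le g(r_x)$.

For $d\ge0$, we claim that

$$\psi(m_{xy},d)\le2m_{xy}\qquad\text{and}\qquad\psi(m_{xy},d)\le3H_x-g(d). \tag{14}$$

The first bound is monotonicity in $d$. If $m_{xy}\ge g(d)$, the second follows from $2m_{xy}\le3m_{xy}-g(d)$. Otherwise $A(d)\ge1$ gives $\psi\le m_{xy}-g(d)\le3H_x-g(d)$.

Apply (6) at an alternative $y$ with $r_y=0$. By antisymmetry, $\sum_x\mu_x\psi(m_{xy},r_x)=0$, so (14) gives $\mathbb E_\mu g(r)\le3P$. Together with $\mathbb E_\mu s=0$, this proves the case $U=\mathcal X$.

For a proper upper set, draw $x\sim\mu(\cdot\mid U)$ and $y\sim\mu(\cdot\mid U^c)$ independently. Equations (7) and (14) give

$$\mathbb E\,m_{xy}\ge0,\qquad \mathbb E\,g(r_x-r_y)\le3\,\mathbb E_UH.$$

The first inequality implies $\mathbb E_Us=\mu(U^c)\,\mathbb E\,m_{xy}\ge0$. With (13) it also implies $\mathbb E_{U^c}H\le2\mathbb E_UH$, and hence $P\le2\mathbb E_UH$. Finally, $g$ is subadditive on $[0,\infty)$ and $\mathbb E_{U^c}g(r)\le\mathbb E_\mu g(r)$. Therefore

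$$\mathbb E_Ug(r)\le\mathbb E_\mu g(r)+3\,\mathbb E_UH\le3P+3\,\mathbb E_UH\le9\,\mathbb E_UH.\qquad\square$$

## B Proof of Lemma 3

Put $\eta=1/40$, $M=10^4$, and $I=[0,10^7v]$. Suppose that $\Pr_{U_t}(\tilde u_x\le v)\ge\eta$ for every $t\in I$.

**Utility quantiles.** Let $S(t)=\mu(U_t)$. For each user and each real $t$, define

$$\alpha(t)=\min\Big\{v,\ \min\{a\ge0:\mu(x:\tilde u_x>a)\le S(t)\}\Big\}.$$

This function is nondecreasing with values in $[0,v]$, and so is its average $\bar\alpha$ over users. By construction,

$$\mu(\tilde u\ge\alpha(t))\ge S(t),\qquad\text{and}\qquad\mu(\tilde u>\alpha(t))\le S(t)\ \text{ if }\alpha(t)<v. \tag{15}$$

**Counting upsets.** Fix $t\in I$ and put

$$N=\sum_{x\in U_t,\,y\notin U_t}\mu_x\mu_y\,w(r_x-r_y).$$

Both $U_t$ and its complement are nonempty, so $N>0$. For an integer $k\ge1$, let

$$a_k=S(t)-S(t+k),\qquad b_k=S(t-k)-S(t).$$

For each user, let $\theta\in[0,1]$ be the share of the mass of $U_t$ on which $\tilde u\le v$, and let $\Delta_k=\alpha(t+k)-\alpha(t-k)$. Our supposition says that $\mathbb E\theta\ge\eta$.

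The set $\{x\in U_t:\tilde u_x\le\alpha(t+k)\}$ has mass at least $\theta a_k$. Indeed, its mass is at least $a_k$ by (15) if $\alpha(t+k)<v$, and it equals $\theta S(t)$ otherwise. By (15), the set $\{y\notin U_t:\tilde u_y\ge\alpha(t-k)\}$ has mass at least $b_k$.

Every pair from these two sets has $\tilde u_x-\tilde u_y\le\Delta_k$. Hence (9) and (10) give

$$N\ge a_kb_k\,\mathbb E[\theta\,\bar G(\Delta_k)]\ge a_kb_k\,\eta\,\bar G(\mathbb E\Delta_k/\eta). \tag{16}$$

The last step is Jensen's inequality with weights $\theta$, together with $\mathbb E[\theta\Delta_k]/\mathbb E\theta\le\mathbb E\Delta_k/\eta$.

**Mass concentrates near flat levels.** Call $t\in I$ *flat* if

$$\bar\alpha(t+k)-\bar\alpha(t-k)\le\frac{\eta k}{2M}\qquad\text{for all integers }k\ge1.$$

At a flat level, (16) gives

$$a_kb_k\le\frac{40N}{\bar G(k/(2M))}. \tag{17}$$

Pairs $x\in U_t$, $y\notin U_t$ with $r_x-r_y\le k$ have total mass at most $a_kb_k$. Group the pairs by reward gap, and apply (17) and then (4) with $d=k-1$ and $a=k/(2M)$:

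$$N\le a_7b_7+\sum_{k\ge8}a_kb_k\,w(k-1)\le a_7b_7+80e^2N\sum_{k\ge8}e^{-0.99k}\le a_7b_7+0.35N.$$

Thus $0<N\le2a_7b_7$. Since $\bar G(1/2)\ge1/4$, taking $k=M$ in (17) gives $a_Mb_M\le320\,a_7b_7$. The ratios $a_M/a_7$ and $b_M/b_7$ are both at least one, so both are at most $320$. Writing $W_k(t)=\mu(t-k<r\le t+k)$, we conclude that every flat level satisfies

$$0<W_M(t)\le320\,W_7(t). \tag{18}$$

**Many levels are not flat.** Let $J\subseteq I$ be an interval of length $9000$. Let $W_J$ be the mass of alternatives whose reward is within distance $7$ of $J$. Then

$$\int_JW_7(t)\,dt\le14\,W_J,\qquad W_7(t)\le W_J\le W_M(t)\quad(t\in J).$$

By (18), each flat $t\in J$ has $W_7(t)\ge W_J/320>0$. The flat levels in $J$ therefore have Lebesgue measure at most $14\cdot320=4480$, which is less than half the length of $J$. Packing $I$ with such intervals shows that the non-flat levels have measure at least $5\cdot10^6v-4500$.

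**Few levels can be non-flat.** Each non-flat level is the center of an open interval across which $\bar\alpha$ increases by more than $\eta/(4M)$ times the length. The total increase of $\bar\alpha$ is at most $v$, so any disjoint family of these intervals has total length at most $4Mv/\eta$. By the Vitali covering lemma, the non-flat levels have measure at most $12Mv/\eta=4.8\cdot10^6v$. For $v\ge1$, this contradicts the preceding bound. □

## C Proof of Lemma 4

Put $v=T/T_0\ge1$, and suppose that $\Pr_U(\tilde u_x\le v/2)>39/40$. Since $10^7v=T/2<\max r$, Lemma 3 gives $t\in[0,T/2]$ with $\Pr_{U_t}(\tilde u_x\le v)<1/40$.

We have $U\subseteq U_t$, and the event $\tilde u_x\le v$ has probability above $1/40$ on $U$. Hence $Z=U_t\setminus U$ is nonempty, and a draw $y\sim\mu(\cdot\mid Z)$ has $\tilde u_y\le v$ with probability below $1/40$.

Consider an opponent $y\notin U_t$. Since $\tilde u_y\ge0$, inequality (9) gives $\mathbb E_U\,p_{yx}\ge\frac{39}{40}\bar G(v/2)$. For every $x\in U$, (4) gives

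$$w(r_x-r_y)\le w(T/2)\le2e^{1+v/2-T/2}\,\bar G(v/2)<\tfrac12\bar G(v/2).$$

Each such $y$ thus contributes more to the left side of (10) than to the right. The inequality must then also hold with $y$ restricted to $Z$. Draw $x\sim\mu(\cdot\mid U)$, $y\sim\mu(\cdot\mid Z)$ and a user independently. Since $w\le1$ on nonnegative gaps, we obtain $\mathbb E\,h(u_x-u_y)\ge0$.

With probability at least $19/20$, both $\tilde u_x\le v/2$ and $\tilde u_y>v$ hold. In that case $u_y-u_x\ge u_x$, so $h(u_x-u_y)+h(u_x)\le0$. In all cases this sum is at most one. Taking expectations gives $\mathbb E_UH\le1/20$. But Lemma 2 gives $\mathbb E_UH\ge g(T)/9>1/20$, a contradiction. □

## D Proof of Proposition 6

**Clipping.** In our normalization the clipped reward is $\tilde r=\min\{r,1\}$. The selected policy $\tilde q$ is either a tilt of $\tilde r$ or $\mu(\cdot\mid\arg\max\tilde r)$. In both cases it is a mixture over upper sets.

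Lemma 2, (3) and (8) give $h(1)f_x\le2P+\tilde r_x/2$. The lower bound in (3) gives $\tilde r_x/2\le g(r_x)/(1-e^{-1})$. By optimality of $\tilde q$ and Lemma 2,

$$h(1)V\le2P+\tfrac12\mathbb E_{\tilde q}\tilde r\le\Big(4+\frac9{1-e^{-1}}\Big)\mathbb E_{\tilde q}H\le19\,h'(0)\,\mathbb E_{\tilde q}f.$$

**No constraint.** Let $o$ maximize $r$, and let $\nu_y\propto\mu_yA(r_o-r_y)$. Equation (6) at $o$ gives

$$\mathbb E_{y\sim\nu}\,m_{oy}=\mathbb E_{y\sim\nu}\,g(r_o-r_y)\ge0.$$

For any $x$, replacing $r_x$ by $r_o$ in the first argument of the gap in (6) can only decrease the sum. Thus $\mathbb E_\nu m_{xy}\le\mathbb E_\nu m_{oy}$. By (8) and (13),

$$h(1)f_x\le\mathbb E_\nu[2H_y+m_{xy}]\le2\,\mathbb E_\nu[H_y+m_{oy}]\le2h'(0)f_o.\qquad\square$$

## E Details of the Lower Bounds

Let $\omega(\varepsilon)$ be the largest mass that a feasible policy can place on an event of reference probability $\varepsilon$. It is the largest $a\le1$ satisfying

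$$a\log\frac a\varepsilon+(1-a)\log\frac{1-a}{1-\varepsilon}\le\tau.$$

The left side is $a\log(1/\varepsilon)+O(1)$, so $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The remaining terms then vanish, and as in Anonymous (2027, Appendix F),

$$\omega(\varepsilon)\log(1/\varepsilon)\to\tau. \tag{19}$$

*Proof of Proposition 7.* Normalize $r_b=0$. Consecutive reward values differ by at most $G^{-1}(F(1))$, since otherwise every term of (7) across that gap would be negative. The rewards therefore stay bounded as $L\to\infty$. Because $\mu_x,\mu_y\to0$, equation (6) gives $\psi(m_{xb},r_x)\to0$ and $\psi(m_{yb},r_y)\to0$. By (5), $r_x\to\rho_x>0$ and $r_y\to\rho_y>0$.

For large $L$, concentrating on $\{x,y\}$ is infeasible, so $q\propto\mu e^{\lambda r}$. Suppose that $\lambda\ge(1+\epsilon)L$ along a subsequence, for some $\epsilon>0$. Then $q_y/q_b\to\infty$ along it, which contradicts $q_x+q_y\le\omega(\mu_x+\mu_y)\to0$. Hence $\limsup\lambda/L\le1$.

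The normalizer of the tilt is at least one, so

$$q_x\le\mu_xe^{\lambda r_x}\le e^{-L(\delta\rho_x-o(1))}=o(1/L).$$

Equation (19) now gives

$$\mathbb E_qf\le p\,q_x+d\,\omega(\mu_y)=(1+o(1))\frac{d\,\tau}{L\rho_y},\qquad V\ge p\,\omega(\mu_x)=(1+o(1))\frac{p\,\tau}{L(1+\delta)\rho_x}.$$

Dividing proves the proposition. □

**The benchmark $\kappa$.** For completeness, we adapt the argument of Gölz et al. (2025, Theorem 3) and Oko et al. (2026, Theorem 5.2) to a general user link. Take a zero-utility background and $n$ alternatives of mass $\varepsilon$ each. A fraction $p$ of users values one special alternative at $1$ and all others at $0$. The remaining users value the other $n-1$ rare alternatives at $d$ and the special one at $0$.

Choose $p$ so that $p\,h(1)=(1-p)h(d)$. The pooled probabilities then do not depend on which alternative is special. For any policy chosen from them, some labeling has utility at most $\omega(n\varepsilon)[(1-p)d+p/n]$, while $V\ge p\,\omega(\varepsilon)$. Letting $\varepsilon\downarrow0$ and then $n\to\infty$ gives the ratio $h(d)/(d\,h(1))$, which tends to $\kappa$ as $d\downarrow0$.

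## F Proof of Theorem 8

For $G=\sigma$, the weight $A$ is constant. Equation (6) thus gives $s_x=\sum_y\mu_y[\sigma(r_x-r_y)-\frac12]$. Define the convex function

$$\chi(v)=\begin{cases}\frac12\operatorname{artanh}(2v),&0\le v<\frac12,\\ v,&-\frac12<v<0.\end{cases}$$

We use Lemmas 2 and 4 of Anonymous (2027), combined there as Equation (18). For any finite reward vector with these scores, any budget, any reward policy $q$, and any $0<z\le2$, they give

$$\max_{\mathrm{KL}(\pi\|\mu)\le\tau}\mathbb E_\pi s\le\frac2z\,\mathbb E_q\chi(s)+\frac{e^z-1-z}z\,\big(-\min_xs_x\big). \tag{20}$$

This inequality involves only the reward vector and makes no assumption on the users.

**A bound for every user link.** Let $z_0>0.792$ solve $e^{z_0}+z_0=3$, and fix $z\in[z_0,2]$. Put

$$a=\frac2z,\qquad c=\frac{e^z+z-3}z\ge0,\qquad\Psi(v)=a\chi(v)+cv,\qquad Q=\sup_{0<v\le1}\frac{\Psi(h(v))}v.$$

Appendix A gives $h(1)f_x\le2P+s_x$, $s_x\ge-P$, and $\mathbb E_qs\ge0$. Together with (20), these imply

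$$h(1)V\le(a+c)P+\mathbb E_q\Psi(s).$$

Letting $v\downarrow0$ shows that $Q\ge(a+c)h'(0)$. We claim that every user satisfies

$$(a+c)\,h(u_y)+\Psi\big(h(u_x-u_y)\big)\le Q\,u_x.$$

If $u_x\ge u_y$, the two terms are at most $Qu_y$ and $Q(u_x-u_y)$. Otherwise their sum is $(a+c)[h(u_y)-h(u_y-u_x)]\le(a+c)h'(0)u_x$.

Average the claim over users and $y\sim\mu$. Jensen's inequality gives $(a+c)P+\Psi(s_x)\le Qf_x$. Averaging under $q$, we obtain

$$D^\star\le\sup_{0<v\le1}\frac{a\,\chi(h(v))+c\,h(v)}{v\,h(1)}. \tag{21}$$

**Part (a).** Since $4\chi(h(v))=\operatorname{logit}F(v)$ and $\sigma'(0)=1/4$, the right side of (21) is at most $aK+c\kappa$. The choice $z=z_0$ gives $a<2.526$ and $c=0$. The choice $z=2$ gives $a=1$ and $c=(e^2-1)/2<3.2$. The lower bound is Theorem 1.

**Part (b).** Taking $v=1$ in (2) gives the lower bound. For the upper bound, take $z=2$ and put

$$R(t)=\tfrac14\operatorname{logit}\Phi(t)+c\,[\Phi(t)-\tfrac12].$$

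Then (21) reads $D^\star\le\frac{\beta}{h(1)}\sup_{0<t\le\beta}R(t)/t$. The Gaussian tail estimate $1-\Phi(t)\sim\Phi'(t)/t$ gives $R(t)\sim t^2/8$ and $R'(t)\sim t/4$. Hence $R(t)/t$ is eventually increasing and tends to infinity. It is also bounded on bounded intervals. For all large $\beta$, the supremum is therefore attained at $t=\beta$, and

$$D^\star\le\frac{R(\beta)}{h(1)}=\frac{\operatorname{logit}\Phi(\beta)}{4\Phi(\beta)-2}+c.$$

The same tail estimate gives $\operatorname{logit}\Phi(\beta)=\beta^2/2+\log\beta+O(1)$ and $4\Phi(\beta)-2=2-O(e^{-\beta^2/2})$. These prove the expansion.

**Part (c).** For $\tanh(\beta/2)\le\gamma<1$, let

$$h_\gamma(v)=\frac\gamma2\cdot\frac{\tanh(\beta v/2)}{\tanh(\beta/2)}.$$

This is a constant multiple of $\sigma(\beta v)-\frac12$ with $h_\gamma(1)<\frac12$, so it defines a user link with the same $\kappa$. Its uniform distance from the logistic link on $[-1,1]$ is

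$$\tfrac12\big[\gamma-\tanh(\beta/2)\big]<\sigma(-\beta)<e^{-\beta}.$$

Taking $v=1$ in (2) gives $D^\star\ge K\ge\operatorname{artanh}(\gamma)/\gamma$, which diverges as $\gamma\uparrow1$. □
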